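\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}_s}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Gain in Weak-to-Strong Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A strong model that learns from the labels of a weak model can end up more accurate than its supervisor. Charikar, Pabbaraju and Shiragur \cite{CPS24} explained this for least squares over a convex class: the gain in accuracy is at least the \emph{misfit} between the two models, up to error terms that account for a finite sample and a target outside the class.

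We give a shorter proof of this theorem in its general form. The proof uses the optimality of the strong model once, on its own training sample, and carries the resulting inequality over to the population. The original proof's auxiliary population minimizer, its chain of triangle inequalities, its double sample and its appeal to the contraction principle all drop out. The sampling error also improves from $n^{-1/4}$ to $n^{-1/2}$, which is the right order. In the special case of a realizable target and unlimited data, the argument reduces to the classical one for projections.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

As AI models improve, they will more often be trained on labels from supervisors less capable than themselves. One might expect such a model to inherit all of its supervisor's mistakes. The experiments of \cite{BIK+23} show otherwise: a large pretrained model, finetuned on the predictions of a small one, frequently beats the small one on the true task. This is known as \emph{weak-to-strong generalization}.

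The work of \cite{CPS24} measures the effect in regression. Call the weak model's error minus the strong model's error the \emph{gain}, and the mean squared difference between the two models the \emph{misfit}. Their result is that the gain is at least the misfit whenever the strong model is fit over a convex class. It comes in two forms. The idealized form (Theorem~\ref{thm:realizable}) assumes that the class contains the target and that training sees the whole distribution. The general form (Theorem~\ref{thm:general}) removes both assumptions at the price of error terms.

Most of the work in \cite{CPS24} lies in passing from the first form to the second. Their proof introduces the model that unlimited data would have produced, and shows that the trained model is near it. It tracks nine distances among five functions, and relates them by two Pythagorean inequalities and three triangle inequalities. It also needs a uniform convergence lemma, which rests on symmetrization, the contraction principle and McDiarmid's inequality. This raises the question:
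\begin{quote}
\textit{Can the gain be read off directly from the problem that the strong model actually solves?}
\end{quote}
We show that it can. Write $p$ for the trained strong model, $w$ for the weak model and $g$ for the target. The proof is organized around the law of cosines:
\begin{framed}
\centering
Misfit $-$ Gain $=$ the population average of $2(p-w)(p-g)$
\end{framed}
We treat the product $(p-w)(p-g)$ as a loss incurred by $p$. If $g$ is in the class, this loss has a nonpositive average on the training sample, since otherwise a small step towards $g$ would fit the weak labels better. So the theorem is an ordinary generalization bound for this one loss. If $g$ is outside the class, we substitute an approximation to it. The product is affine in $g$, so the cost is a single term, bounded by Cauchy--Schwarz. We also prove the generalization bound, by a four-line computation that does the job of both symmetrization and contraction. The only outside result that the proof quotes is McDiarmid's inequality.

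The simplification that we claim concerns the general form. Taken alone, the idealized form is the Pythagorean inequality for convex sets, and our short proof of it is the textbook proof. We do not improve on that argument. We show that the same step, taken on the sample, also replaces all the additional geometry in the general form.

\section{Related Work and Preliminaries}

\subsection{Related Work}
\label{sec:related-work}

Several works extend the relation between gain and misfit. The work of \cite{MP25} treats Bregman divergences under realizability, using the generalized Pythagorean inequality. It handles approximate minimizers by comparing them with the exact projection, much as \cite{CPS24} does. The work of \cite{YYX+25} gives counterparts of both theorems for a reverse KL loss, with sampling terms of order $n^{-1/2}$. The work of \cite{XYWL25} dispenses with convexity through a bias--variance decomposition, and obtains bounds in expectation with a different residual term. For the general form with the squared loss, the simplest earlier proof that we know is the original one.

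Our ingredients come from convex analysis and statistical learning. Claim~\ref{claim:optimality} is the classical first-order condition for a nearest point; see \cite[Section 2.4]{CZ97}. The idea of using the geometry of least squares in the \emph{empirical} norm appears in the work of Liang, Rakhlin and Sridharan \cite[Section 3]{LRS15}, who use it to bound excess risk. This is the closest precedent for our approach. The statement of Lemma~\ref{lem:uniform-convergence} is the standard Rademacher bound for Lipschitz losses \cite{BM02}. Our proof of it adapts the coordinate-by-coordinate proof of the contraction principle \cite{LT91,MZ03,Mau16}. We run that argument directly on the centered losses, which makes a preliminary symmetrization unnecessary.

\subsection{Preliminaries}
\label{sec:prelim}

We work in the model of \cite{CPS24}. Inputs are drawn from a distribution $\cP$ on $\R^d$. There are three representation maps on $\R^d$: the ground truth $h^\star$, the weak $h_w$ and the strong $h_s$. The first two carry arbitrary real-valued finetuning functions $f^\star$ and $f_w$. The strong model picks its finetuning function from a convex set $\cF$. Only the compositions matter, so we abbreviate
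\[
g=f^\star\circ h^\star,\qquad w=f_w\circ h_w,\qquad V=\{f\circ h_s: f\in\cF\}.
\]
The set $V$ is convex because $f\mapsto f\circ h_s$ is linear. For a distribution $\cQ$, let $d_\cQ(u,v)=\E_\cQ(u-v)^2$. The Rademacher complexity of $V$ is
\[
\cR_n(V)=\E\sup_{v\in V}\frac1n\sum_{i=1}^n\sigma_i v(x_i),
\]
where the points $x_i\sim\cP$ and the uniform signs $\sigma_i\in\{-1,1\}$ are all independent. As is implicit in \cite{CPS24}, the distances that appear are finite, and the functions and suprema that appear are measurable.

\section{Results}
\label{sec:results}

We begin with the idealized form, which is \cite[Theorem 1]{CPS24}.

\begin{theorem}[Realizable Target, Unlimited Data]
\label{thm:realizable}
Suppose that $g\in V$, and let $p$ minimize $d_\cP(\cdot,w)$ over $V$. Then
\begin{align}
\label{eqn:realizable}
d_\cP(p,g)\le d_\cP(w,g)-d_\cP(p,w).
\end{align}
\end{theorem}

In words, the gain $d_\cP(w,g)-d_\cP(p,g)$ is at least the misfit $d_\cP(p,w)$. In the general form, the target may lie outside $V$, and the strong model receives only $n$ weak labels.

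\begin{theorem}[Arbitrary Target, Finite Sample]
\label{thm:general}
Suppose that $g$, $w$ and all members of $V$ take values in $[-M,M]$. Fix $s\in V$, and put $\eps=d_\cP(s,g)$. Draw $x_1,\dots,x_n$ independently from $\cP$, and let $p$ minimize $\frac1n\sum_{i}(v(x_i)-w(x_i))^2$ over $v\in V$. Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\label{eqn:general}
d_\cP(p,g)\le d_\cP(w,g)-d_\cP(p,w)+4M\sqrt{\eps}+16M\,\cR_n(V)+8M^2\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{align}
\end{theorem}

This contains \cite[Theorem 2]{CPS24}. There, $s$ is the member of $V$ nearest to $g$, and the error terms are
\[
O(\sqrt\eps)+O\big((\cC_{\cF}/n)^{1/4}\big)+O\big((\log(1/\delta)/n)^{1/4}\big).
\]
The complexity constant $\cC_{\cF}$ is introduced in that paper through the bound $\cR_n(V)=O(\sqrt{\cC_{\cF}/n})$. Substituting this bound in \eqref{eqn:general} gives the same three terms with square roots in place of fourth roots. These are no larger when $\cC_{\cF}/n$ and $\log(1/\delta)/n$ are at most $1$. If either ratio exceeds $1$, the bound of \cite{CPS24} is immediate, because every distance is at most $4M^2$.

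\section{Main Proof Technique}
\label{sec:techniques}

Both theorems bound the amount $\Delta$ by which the misfit exceeds the gain. The identity $a^2+b^2-(a-b)^2=2ab$, with $a=p-w$ and $b=p-g$, gives
\begin{align}
\label{eqn:identity}
\Delta:=d_\cP(p,w)+d_\cP(p,g)-d_\cP(w,g)=2\,\E_\cP[(p-w)(p-g)].
\end{align}
Given $s\in V$, assign to each $v\in V$ the loss function
\[
\ell_v=(v-w)(v-s).
\]
A least squares fit makes this loss nonpositive on average, under the distribution on which it was trained.

\begin{claim}
\label{claim:optimality}
If $p$ minimizes $d_\cQ(\cdot,w)$ over $V$, then $\E_\cQ\,\ell_p\le0$.
\end{claim}
\begin{proof}
For $0<t\le1$, the function $p-t(p-s)$ lies in $V$, so
\[
0\le d_\cQ\big(p-t(p-s),w\big)-d_\cQ(p,w)=t^2\,d_\cQ(p,s)-2t\,\E_\cQ\,\ell_p .
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

The two theorems correspond to the two natural choices of $\cQ$.

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
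Take $s=g$ and $\cQ=\cP$. Then $\Delta=2\,\E_\cP\,\ell_p\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\cQ=\cP_n$, the empirical distribution of $x_1,\dots,x_n$, so that $\E_{\cP_n}\ell_p\le0$. Writing $p-g=(p-s)+(s-g)$ in \eqref{eqn:identity}, we get
\begin{align}
\label{eqn:main}
\frac{\Delta}{2}=\E_\cP\,\ell_p+\E_\cP[(p-w)(s-g)]
\le\sup_{v\in V}\big\{\E_\cP\,\ell_v-\E_{\cP_n}\ell_v\big\}+2M\sqrt\eps,
\end{align}
where the last term comes from Cauchy--Schwarz. At every point, $|\ell_v|\le4M^2$ and
\[
|\ell_u-\ell_v|=|u+v-w-s|\,|u-v|\le4M|u-v|.
\]
By Lemma~\ref{lem:uniform-convergence}, proved in Appendix~\ref{sec:uniform-convergence}, the supremum in \eqref{eqn:main} is therefore at most $8M\,\cR_n(V)+4M^2\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. This is \eqref{eqn:general}.
\end{proof}

The fourth roots in \cite{CPS24} arise when a bound on the squared distance between the empirical and population minimizers is fed into a triangle inequality. The proof of Theorem~\ref{thm:general} never makes that comparison, and does not need a population minimizer to exist.

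\section{An Example}
\label{sec:example}

A two-point domain shows that the orders $\sqrt\eps$ and $n^{-1/2}$ in \eqref{eqn:general} cannot be improved. Let $\cP$ be uniform on $\{-1,1\}$, and let $V$ consist of the constant functions with values in $[-1,1]$. For $0\le\eps\le1/4$, set
\[
w(x)=x,\qquad g(x)=\tfrac12+\sqrt\eps\,x .
\]
Here $M=1$ and $\cR_n(V)=\E|\frac1n\sum_i\sigma_i|\le n^{-1/2}$. The member of $V$ nearest to $g$ is $s=\frac12$, with $d_\cP(s,g)=\eps$. The strong model is the sample mean $p=\frac1n\sum_i x_i$, and \eqref{eqn:identity} gives
\[
\Delta=2p^2-p+2\sqrt\eps .
\]
By the central limit theorem, $p\le-n^{-1/2}$ with probability at least $0.15$ for all large $n$. On this event, $\Delta\ge2\sqrt\eps+n^{-1/2}$.

\section{Conclusion}
\label{sec:conclusion}

Up to an approximation term, the misfit minus the gain is the population average of a loss whose training average is nonpositive. This observation proves both forms of the theorem of \cite{CPS24}, with explicit constants and the right dependence on the sample size.

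The argument has limits. For Theorem~\ref{thm:realizable} alone, it matches the classical proof and is no simpler. Theorem~\ref{thm:general} keeps the boundedness assumption of the original. Convexity is also still needed, although only to place the segment from $p$ to $s$ inside $V$. For a non-convex class, any training procedure that guarantees $\E_{\cP_n}\ell_p\le0$ would satisfy the same bound, and it would be useful to know which procedures do so.

\appendix

\section{Uniform Convergence}
\label{sec:uniform-convergence}

We use McDiarmid's inequality \cite{McD89} in the following form. Let $Z$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $Z\le\E Z+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

\begin{lemma}[One-Sided Uniform Convergence]
\label{lem:uniform-convergence}
Let $V$ be uniformly bounded. Suppose that the functions $(\ell_v)_{v\in V}$ satisfy $|\ell_v|\le B$ and $|\ell_u-\ell_v|\le L|u-v|$ pointwise, for all $u,v\in V$. Then with probability at least $1-\delta$,
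\[
Z:=\sup_{v\in V}\big\{\E_\cP\,\ell_v-\E_{\cP_n}\ell_v\big\}\le2L\,\cR_n(V)+B\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
\end{lemma}

\begin{proof}
Changing one sample point moves $Z$ by at most $2B/n$, so it suffices to show that $\E Z\le2L\,\cR_n(V)$. For any bounded $a:V\to\R$, a point $x\sim\cP$ and an independent uniform sign $\sigma$,
\begin{align*}
\E_x\sup_v\big\{a(v)+\E_\cP\,\ell_v-\ell_v(x)\big\}
&\le\sup_u\Big\{\tfrac{a(u)}2+\E_\cP\,\ell_u\Big\}+\E_x\sup_v\Big\{\tfrac{a(v)}2-\ell_v(x)\Big\}\\
&\le\E_x\sup_{u,v}\Big\{\tfrac{a(u)+a(v)}2+\ell_u(x)-\ell_v(x)\Big\}\\
&\le\E_x\sup_{u,v}\Big\{\tfrac{a(u)+a(v)}2+L\,u(x)-L\,v(x)\Big\}\\
&=\E_{x,\sigma}\sup_v\big\{a(v)+2L\sigma\,v(x)\big\}.
\end{align*}
The first line splits the supremum in two, and the second uses $\sup\E\le\E\sup$. The third bounds $\ell_u(x)-\ell_v(x)$ by $L|u(x)-v(x)|$ and drops the absolute value, since exchanging $u$ and $v$ leaves $a(u)+a(v)$ unchanged. The fourth identifies the suprema over $u$ and over $v$ with the cases $\sigma=1$ and $\sigma=-1$.

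Now $nZ=\sup_v\sum_{i=1}^n\big(\E_\cP\,\ell_v-\ell_v(x_i)\big)$. For $i=1,\dots,n$ in turn, replace the $i$th summand by $2L\sigma_i v(x_i)$. No replacement decreases the expected supremum: condition on all variables other than $(x_i,\sigma_i)$, and apply the display with $a(v)$ equal to the sum of the other $n-1$ summands. After the last replacement, the expected supremum is $2Ln\,\cR_n(V)$.
\end{proof}

\end{document}
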